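\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\KEN}{\mathrm{KEN}}
\newcommand{\Nov}{\mathrm{Nov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks

\title{What Kernel-based Entropic Novelty Measures\\ When the Modes Are Not Separated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kernel-based Entropic Novelty (KEN) score is meant to quantify the information in the sample types that a generative model produces more often than a reference. This interpretation was established for mixtures of small, well-separated modes. We establish it for arbitrary distributions, up to a change of bandwidth and an additive error. To each soft clustering we attach a conditional mutual information, which equals the original entropy of novel modes when the clustering is hard. We first prove a differential version of Holevo's bound: for every normalized kernel, no clustering read out of its feature space shows more novelty than KEN plus $3.4$ nats. We then prove a converse for the Gaussian kernel of bandwidth $\sigma$ on $\R^d$. For a fixed novelty threshold and a fixed $\delta>0$, an explicit unsupervised clustering of the pooled data, at bandwidth of order $\sigma/\sqrt{\log d}$, shows at least the KEN score minus $\delta$ times an entropy scale of the test distribution. Adding Gaussian noise, which uses no knowledge of the data, does the same at bandwidth of order $\sigma d^{-1/4}$. Among clusterings that are Lipschitz in Hellinger distance, the first order is optimal, and the second is optimal for those that do not depend on the data.
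\end{abstract}

\section{Introduction}

A comparison of two generative models is more useful when it says how they differ. Zhang, Li and Farnia \cite{ken} formulated this goal as \emph{differential clustering}: find the sample types that a test distribution $P$ produces at least $\eta$ times as often as a reference $Q$. Their method takes the positive eigenvalues of a difference $C_P-\eta C_Q$ of kernel covariance operators and summarizes them by an entropy, the KEN score.

The score gets its meaning from a mixture model. Suppose that $P$ and $Q$ give frequencies $\omega_i$ and $\gamma_i$ to modes whose radii are much smaller than the kernel bandwidth and whose mutual distances are much larger. The positive eigenvalues then approximate $(\omega_i-\eta\gamma_i)_+$. In the ideal case, KEN is the uncertainty about the mode of a test sample that remains for an adversary who holds the reference data \cite[Section~4]{ken}.

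Embedded images and texts need not have such modes. Their clusters may overlap, vary continuously, or have radii comparable to the distances between them. The eigenvalues still exist, but the mixture argument no longer says what they count. This leaves two questions. Can a clustering reveal novel information that KEN misses? Can KEN report novel information that no reasonable clustering contains?

In this work, we answer both questions without a mixture assumption. We keep the adversary of \cite{ken}, let the labels be random, and measure the information that the label carries about the sample. This assigns a classical quantity $\Nov_\eta(W)$ to every soft clustering $W$. For two explicit families of clusterings $W_\tau$, we prove that
\begin{equation}\label{eq:intro}
\KEN^\sigma_\eta-\delta L^\sigma\ \le\ \Nov_\eta(W_\tau)\ \le\ \KEN^\tau_\eta+3.4 .
\end{equation}
Superscripts denote Gaussian bandwidths, and $L^\sigma$ is one plus a root-mean-square version of the log-Vendi score of $P$. Thus the separation hypothesis is replaced by the gap $\KEN_\eta^\tau-\KEN_\eta^\sigma$, which an evaluator can compute for any pair of datasets.

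The strength of \eqref{eq:intro} depends on how close $\tau$ can be to $\sigma$. A noisy label that locates its sample to within distance $\sigma$ needs noise of size $\sigma/\sqrt d$ per coordinate. We show that much coarser labels suffice, and we determine their optimal scale as a function of $d$. Our contributions are as follows, with $\eta$ and $\delta$ held fixed:
\begin{itemize}[leftmargin=*]
\item Proving the upper bound in \eqref{eq:intro} for every normalized kernel and every clustering read out of its feature space (Theorem~\ref{thm:holevo}),
\item Proving the lower bound for the Gaussian kernel, at $\tau\asymp\sigma/\sqrt{\log d}$ with an unsupervised clustering and at $\tau\asymp\sigma d^{-1/4}$ with a data-independent one (Theorem~\ref{thm:main}),
\item Transferring the lower bound to random hard partitions, for which the novelty is given by the original mode-frequency formula (Corollary~\ref{cor:hard}),
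\item Showing that both orders in $d$ are optimal among Hellinger-Lipschitz clusterings of the respective kinds (Theorem~\ref{thm:opt}).
\end{itemize}

\section{Related Work}

\textbf{Spectral evaluation of generative models.} The Vendi and RKE scores \cite{vendi,rke} measure diversity by the entropy of one kernel covariance operator. KEN \cite{ken} compares two such operators, and FINC \cite{finc} makes the comparison scalable. Finite-sample convergence of kernel entropies is studied in \cite{truncated}, and Bach \cite{bach} relates kernel entropies and relative entropies to their Shannon counterparts. The closest result to ours is Theorem~2 of \cite{ken}, together with the adversary argument following it. It controls individual eigenvalues for separated mixtures. We control the score and the total novel mass for arbitrary distributions.

\noindent\textbf{Evaluation by cluster frequencies.} Other methods quantize the data and compare histograms \cite{ndb,prd,mauve}. In particular, the precision--recall curve of \cite{prd} is determined by the function $\eta\mapsto\int(p-\eta q)_+$. Theorem~\ref{thm:main} connects this approach with the spectral one.

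\noindent\textbf{Quantum information and communication.} A kernel covariance operator is a density operator, and the clusterings in Theorem~\ref{thm:holevo} correspond to measurements. Without a reference distribution, that theorem is Holevo's bound \cite{holevo} up to its additive constant. Entropies of positive parts also appear in the continuity inequalities of \cite{audenaert}, which do not involve a measurement. Our proof starts from Douglas's factorization \cite{douglas}, in the spirit of the smoothing lemma of Datta and Renner \cite{datta}.

Our unsupervised clustering contains the pretty good measurement \cite{pgm}. Its near-optimality is due to Barnum and Knill \cite{barnum}, with a squared-error version in \cite{mishra}, and it was used to simulate quantum messages in \cite{boddu}. Lemma~\ref{lem:pool} is an application of this known principle. The exponent $1/4$ is related to Raz's $O(\sqrt d)$-bit protocol for a quadratic form on $\R^d$ \cite{raz}. Lemma~\ref{lem:blur} treats all bounded quadratic forms on the infinite-dimensional Gaussian feature space, uniformly over $\R^d$, using Stefanski's device of imaginary noise \cite{stefanski}. The matching lower bound uses the hidden matching theorem of \cite{gkkrw}.

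\section{Preliminaries}

\subsection{Kernel Covariance Operators and the KEN Score}

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a normalized kernel on $\R^d$, where $\phi$ is a measurable map into the unit sphere of a separable real Hilbert space $\cH$. For a finite measure $\mu$, put $C_\mu=\int\phi\phi^\top d\mu$. For a positive semidefinite trace-class operator $A$ with eigenvalues $t_i$, define
\[
\Ent(A)=\sum_i t_i\log\frac{\tr A}{t_i}.
\]
Logarithms are natural, and entropies may be infinite.

Throughout, $P$ and $Q$ are arbitrary probability measures and $\eta\ge1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Lambda=C_P-\eta C_Q$. The novel mass and the KEN score are
\[
S=\sum_i\lambda_i\le1,\qquad \KEN_\eta=\Ent(\Lambda_+)=\sum_i\lambda_i\log\frac S{\lambda_i}.
\]
For the Gaussian kernel $k_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$, we write $\phi_\sigma$, $S^\sigma$ and $\KEN_\eta^\sigma$. If $\alpha_i$ are the eigenvalues of $C_P$ for this kernel, the \emph{entropy scale} of $P$ is
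\[
L^\sigma=1+\Bigl(\sum_i\alpha_i\log^2\alpha_i\Bigr)^{1/2}.
\]
We always have $\KEN_\eta^\sigma\le\Ent(C_P)\le L^\sigma-1$. For $n$ equally likely points moving far apart, $L^\sigma$ tends to $1+\log n$.

\subsection{Soft Clusterings and Their Resolution}

A \emph{clustering} $W$ gives a sample $x$ a random label $M$ with density $w(m|x)$. The density is taken with respect to a $\sigma$-finite measure $dm$ on a standard Borel label space. The label densities under the two models are
\[
p(m)=\int w(m|x)\,dP(x),\qquad q(m)=\int w(m|x)\,dQ(x).
\]
A clustering is \emph{hard} if its label is a function of $x$ with countably many values. We say that $W$ has \emph{resolution $\tau$} if
\[
\bigl\|\sqrt{w(\cdot|x)}-\sqrt{w(\cdot|x')}\bigr\|_{L^2(dm)}\le\|x-x'\|/\tau\qquad\text{for all }x,x'.
\]
Some condition of this kind is needed to exclude labeling every sample by itself.

\begin{definition}
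A clustering is a \emph{$k$-clustering} if $w(m|x)=(V\phi(x))(m)^2$ for a linear isometry $V:\cH\to L^2(dm)$.
\end{definition}

For example, each orthonormal basis $(u_i)$ of $\cH$ gives memberships $\langle u_i,\phi(x)\rangle^2$. Every $k_\tau$-clustering has resolution $\tau$, because $\|\phi_\tau(x)-\phi_\tau(x')\|\le\|x-x'\|/\tau$.

\section{An Adversary-based Approach to Novelty for Arbitrary Distributions}

The entropy of a soft label is not a suitable measure of novelty, since it grows when independent coin flips are appended to the label. We therefore count only the information that the label carries about the sample.

\begin{definition}
Let $X\sim P$ have label $M$. An \emph{adversary} outputs an erasure $Y_{\rm adv}=\bot$ with a probability $\beta(X,M)$, and outputs $Y_{\rm adv}=M$ otherwise. It is \emph{admissible} if it reveals each label at most $\eta$ times as often as the reference produces it:
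\[
\int(1-\beta(x,m))\,w(m|x)\,dP(x)\le\eta\,q(m)\quad\text{for almost every }m.
\]
The \emph{novelty of the clustering} is
\[
\Nov_\eta(W)=\inf_{\beta\ \rm admissible} I(X;M\mid Y_{\rm adv}).
\]
\end{definition}

If $E$ denotes the erasure event, then $I(X;M\mid Y_{\rm adv})=\Pr(E)\,I(X;M\mid E)$. The definition involves no kernel, and it extends the quantity considered in \cite{ken}.

\begin{proposition}\label{prop:hard}
For a hard clustering with cell frequencies $\omega_i$ under $P$ and $\gamma_i$ under $Q$,
\begin{equation}\label{eq:hard}
\Nov_\eta(W)=\sum_i(\omega_i-\eta\gamma_i)_+\log\frac{\sum_j(\omega_j-\eta\gamma_j)_+}{(\omega_i-\eta\gamma_i)_+}.
\end{equation}
\end{proposition}

\subsection{A Differential Holevo Bound}

Our first theorem shows that KEN misses at most a constant amount of the novelty shown by any $k$-clustering. All proofs are in the Appendix.

\begin{theorem}\label{thm:holevo}
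For every normalized kernel $k$, all $P,Q$, every $\eta\ge1$ and every $k$-clustering $W$, we have $\int(p-\eta q)_+\,dm\le S$ and
\[
\Nov_\eta(W)\ \le\ \KEN_\eta+2S\log\frac{2e}{S}\ \le\ \KEN_\eta+3.4 .
\]
\end{theorem}

The error does not depend on the dimension, the number of modes, their overlap or the threshold. One cannot obtain the theorem by applying Holevo's bound to $\Lambda_+$, because $\Lambda_+$ need not be the covariance of any part of $P$. Even $\Lambda_+\preceq C_P$ can fail. The proof instead converts the spectrum of $\Lambda_+$ into a ranking of sample--label pairs and lets the adversary reveal the highest-ranked pairs first.

An error of order $S\log(1/S)$ is necessary for general kernels. Take the cosine kernel on $\R^n$, let $P$ be uniform on the coordinate vectors, and let $Q$ be uniform on an orthonormal basis of $(1,\dots,1)^\perp$. For $\eta=n/(n-1)$, the operator $\Lambda$ has rank one, so $S=1/n$ and $\KEN_\eta=0$. In the coordinate-basis clustering, the label determines $X$ and each label has excess frequency $1/n^2$. Its novelty is therefore $S\log(1/S)$.

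\section{Construction of Clusterings That Account for the KEN Score}

We now consider the Gaussian kernel and define two $k_\tau$-clusterings. Neither depends on $\eta$ or on which samples came from which model.

\noindent\textbf{The blur clustering.} The label of $x$ is $x+\frac\tau2Z$, with $Z\sim\mathcal N(0,I_d)$. The square roots of these label densities have inner products $k_\tau(x,x')$, so this is a $k_\tau$-clustering.

\noindent\textbf{The pooled clustering.} Let $R$ be a probability measure, such as $(P+Q)/2$, and put $\tau'=\sqrt2\,\tau$. Define $\Phi_R:\cH\to L^2(R)$ by $(\Phi_Rf)(x)=\langle\phi_{\tau'}(x),f\rangle$, and let $\Phi_R=UC_R^{1/2}$ be its polar decomposition. A point $x$ in the support of $R$ draws an \emph{anchor} $X'$ with density $(U\phi_{\tau'}(x))^2$ with respect to $R$. To cover points outside the support, extend $U$ from its initial space to an isometry into $L^2(R)\oplus\ell^2$. The label consists of the anchor and an independent blur label at bandwidth $\tau'$. Since $k_\tau=k_{\tau'}^2$, this is a $k_\tau$-clustering.

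For a pooled dataset with kernel matrix $K=[k_{\tau'}(x_i,x_j)]$, sample $i$ selects anchor $j$ with probability $((K^{1/2})_{ij})^2$. The construction thus needs one matrix square root.

\begin{theorem}\label{thm:main}
Let $P,Q$ be probability measures on $\R^d$, and let $\sigma>0$, $\eta\ge1$ and $0<\delta\le1$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $W$ is the pooled clustering for a measure $R$ with $P,Q\le NR$, and $\displaystyle\tau\le\frac{\delta^2\sigma}{300\,\eta\sqrt{N+\log d}}$, or
\item $W$ is the blur clustering, and $\displaystyle\tau\le\frac{\delta^2\sigma}{300\,\eta\,d^{1/4}}$.
\end{enumerate}
Then $S^\sigma-\delta\le\int(p-\eta q)_+\,dm\le S^\tau$. If $L^\sigma<\infty$, then also
\[
\KEN_\eta^\sigma-\delta L^\sigma\ \le\ \Nov_\eta(W)\ \le\ \KEN_\eta^\tau+3.4 .
\]
\end{theorem}

In part (a), $R$ can be the average of $N$ models. A single clustering then serves every ordered pair of these models and every threshold up to $\eta$. In part (b), a single clustering serves all pairs of distributions on $\R^d$. Both parts apply to empirical measures, and hence to the scores computed in practice.

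At the scale in part (b), the noise moves a sample by a distance of order $\sigma d^{1/4}$. In high dimension the noisy and clean samples therefore have almost zero kernel similarity. Nevertheless, we show that every bounded quadratic form in $\phi_\sigma(x)$ can be estimated accurately from the noisy sample alone.

The lower bound can also be expressed with hard cells and their frequencies.

\begin{corollary}\label{cor:hard}
In either case of Theorem~\ref{thm:main}, with $L^\sigma<\infty$, there is a random countable partition $\mathcal A$, whose law depends only on $W$, that separates any two points $x,x'$ with probability at most $2\|x-x'\|/\tau$ and satisfies
\[
\E\,\Nov_\eta(\mathcal A)\ \ge\ \KEN_\eta^\sigma-\delta L^\sigma-1/e .
\]
Here $\Nov_\eta(\mathcal A)$ is given by \eqref{eq:hard}.
\end{corollary}

\subsection{Optimality of the Two Resolutions}

The next theorem applies to all clusterings of a given resolution, whether or not they come from a kernel.

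\begin{theorem}\label{thm:opt}
There are universal constants $C$ and $d_0$ such that the following statements hold for $d\ge d_0$, $\sigma>0$ and $\eta\ge1$.
\begin{enumerate}[label=(\alph*)]
\item There are finitely supported $P,Q$ such that every clustering $W$ of resolution $\tau\ge4\sigma/\sqrt{\log d}$ satisfies
\begin{equation}\label{eq:gap}
\Nov_\eta(W)\le0.1\,L^\sigma,\qquad\text{while}\qquad\KEN_\eta^\sigma\ge0.7\,L^\sigma .
\end{equation}
\item For every clustering $W$ of resolution $\tau\ge C\sigma d^{-1/4}$, there are finitely supported $P,Q$ for which \eqref{eq:gap} holds.
\end{enumerate}
\end{theorem}

By part (a), knowing $P$ and $Q$ separately does not improve the worst-case order obtained from their pool. By part (b), knowing nothing about them costs a polynomial factor in $d$.

\section{Conclusion}

For arbitrary distributions, Gaussian KEN scores at two bandwidths bracket the conditional mutual information of an explicit clustering, up to the additive errors in Theorem~\ref{thm:main}. For fixed accuracy and threshold, the required ratio of scales is of order $\sqrt{\log d}$ when the clustering may use the pooled data, and $d^{1/4}$ when it may not. The upper bound holds for every normalized kernel with a universal additive constant. Finding the sharp error term in that bound remains open.

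\section{Limitations}

Our results compare scores and total novel masses. They do not match individual eigenvectors with individual clusters. The bracket is informative only when KEN changes moderately between the two bandwidths, and its lower end is positive only when KEN exceeds $\delta L^\sigma$. The lower bound is specific to the Gaussian kernel, and for hard partitions we prove only this direction. Optimality concerns the dependence on $d$; the numerical constants and the dependence on $\delta$, $\eta$ and $N$ have not been optimized. All statements concern the chosen embedding space.

\appendix
\section{Appendix}

\subsection{Standard Entropy Facts}

\textbf{(F1)} $\Ent$ is nondecreasing in each eigenvalue. For finitely many eigenvalues its $i$th partial derivative is $\log(\tr A/t_i)\ge0$, and the general case follows by truncation. By the min--max principle, $A\preceq B$ and $B\succeq0$ imply $\Ent(A_+)\le\Ent(B)$.

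\noindent\textbf{(F2)} If $A,B\succeq0$, $\tr(A+B)\le1$ and $t=\tr B$, then
\[
\Ent(A+B)\le\Ent(A)+\Ent(B)+t\log(e/t)\le\Ent(A)+\Ent(B)+2\sqrt t .
\]
This follows because the entropy of a mixture of density operators is at most their average entropy plus the entropy of the weights \cite{ohya}.

\noindent\textbf{(F3)} If $X$ has law $\mu$ and conditional law $\mu_M$ given $M$, then
\[
\Ent(C_\mu)\le I(X;M)+\E\,\Ent(C_{\mu_M}).
\]
Indeed, $\Ent(C_\mu)=\E\,\Ent(C_{\mu_M})+\E\,D(C_{\mu_M}\|C_\mu)$, and monotonicity of relative entropy gives $D(C_{\mu_M}\|C_\mu)\le D(\mu_M\|\mu)$ \cite{ohya,bach}.

\noindent\textbf{(F4)} For the kernel $k_\sigma$, a probability measure $\mu$ with total variance $\mathrm{Var}(\mu)$, and $0<\theta\le1$,
\[
\Ent(C_\mu)\le\theta+\frac{\mathrm{Var}(\mu)}{\sigma^2}\log\frac{2d}\theta .
\]
To see this, center $\mu$, rescale to $\sigma=1$, and use the feature map
\begin{equation}\label{eq:fock}
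\phi_1(x)=e^{-\|x\|^2/2}\mathcal E(x),\qquad\mathcal E(x)=\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}\in\bigoplus_{j\ge0}\mathrm{Sym}^j(\R^d).
\end{equation}
Let $\mathsf D$ multiply the $j$th summand by $j$. Then $\tr(C_\mu\mathsf D)=\mathrm{Var}(\mu)$, and $(1-b)^db^{\mathsf D}$ has trace one for $0<b<1$. Nonnegativity of relative entropy gives $\Ent(C_\mu)\le\mathrm{Var}(\mu)\log(1/b)-d\log(1-b)$. Take $b=\theta/(2d)$.

\subsection{Proofs}

\subsubsection{Proof of Proposition \ref{prop:hard}}

Let $t_i$ be the erased mass of cell $i$. Since $M$ is a function of $X$, the adversary's value is $\Ent(\mathrm{diag}(t_i))$. Admissibility means $t_i\ge(\omega_i-\eta\gamma_i)_+$, and equality is attainable for all $i$ at once. Apply (F1). \qed

\subsubsection{Proof of Theorem \ref{thm:holevo}}

Choose a jointly measurable version of $\psi(x,m)=(V\phi(x))(m)$, so that $w=\psi^2$. Let $u_i$ be orthonormal eigenvectors for the $\lambda_i$.

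\emph{Step 1: factorization.} For $\mu\in\{P,Q\}$, define $\Phi_\mu:\cH\to L^2(\mu)$ by $\Phi_\mu f=\langle\phi(\cdot),f\rangle$. Put
\[
Gf=\Bigl(\sqrt\eta\,\Phi_Qf,\ \bigl(\sqrt{\lambda_i}\langle u_i,f\rangle\bigr)_i\Bigr)\in L^2(Q)\oplus\ell^2 .
\]
The inequality $C_P\preceq\eta C_Q+\Lambda_+$ says that $\|\Phi_Pf\|\le\|Gf\|$. Hence $Gf\mapsto\Phi_Pf$ extends to a contraction $\Gamma:L^2(Q)\oplus\ell^2\to L^2(P)$.

For an orthonormal basis $(f_j)$ of $\cH$, set $g(m)=\sum_j(Vf_j)(m)\,Gf_j$. The series converges in $L^2(dm)$ because $G$ is Hilbert--Schmidt and the $Vf_j$ are orthonormal. For almost every $m$,
\[
g(m)=\bigl(\sqrt\eta\,\psi(\cdot,m),\,(g_i(m))_i\bigr),\qquad g_i=\sqrt{\lambda_i}\,Vu_i,\qquad \Gamma g(m)=\psi(\cdot,m)\ \text{ in }L^2(P).
\]
Thus $p\le\eta q+\sum_ig_i^2$. Since $\int g_i^2\,dm=\lambda_i$, we obtain
\[
s:=\int(p-\eta q)_+\,dm\le S .
\]
If $s=0$, the adversary can reveal every label. We may therefore assume $s>0$, and also $\KEN_\eta<\infty$.

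\emph{Step 2: ranking the pairs.} Let $a_i\in L^2(P)$ be the image under $\Gamma$ of the $i$th unit vector of $\ell^2$. Define
\[
a(x)=\frac1S\sum_i\lambda_ia_i(x)^2,\qquad b(m)=\frac1S\sum_ig_i(m)^2,\qquad\rho(x,m)=\frac{\psi(x,m)^2}{a(x)b(m)},
\]
with $\rho=\infty$ where $ab=0$. Note that $\int a\,dP\le1$ and $\int b\,dm=1$.

For $t>0$, put $\psi_t(x,m)=\sum_{\lambda_i>t}a_i(x)g_i(m)$. The contraction property and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:head}
\int(\psi-\psi_t)^2\,dP\le\eta q(m)+\sum_{\lambda_i\le t}g_i(m)^2,\qquad\psi_t^2\le\frac{S^2}t\,ab .
\end{equation}

For each label $m$, let the adversary reveal pairs in decreasing order of $\rho(\cdot,m)$ until their mass under $\psi^2dP$ reaches $\min\{p(m),\eta q(m)\}$, randomizing on ties. This rule is admissible. Let $\pi$ be the unnormalized law of the erased pairs. It has mass $s$, and for $u>0$,
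\[
\pi(\rho>u)=\int\Bigl(\int_{\{x:\rho(x,m)>u\}}\psi^2\,dP-\eta q(m)\Bigr)_+dm .
\]

\emph{Step 3: the information in the erased pairs.} Combine $\psi^2\le(\psi-\psi_t)^2+2|\psi\psi_t|$ with \eqref{eq:head}, taking $t=4/u$. This yields
\begin{equation}\label{eq:tail}
\pi(\rho>u)\le\sum_{\lambda_i\le4/u}\lambda_i+S\,\E\bigl[\sqrt{u/\rho}\ \mathbf 1\{\rho>u\}\bigr],
\end{equation}
where the expectation is under the full law of $(X,M)$. Integrate \eqref{eq:tail} against $du/u$ over $u\ge4/S$. The first term gives $\sum_i\lambda_i\log(S/\lambda_i)$. The second gives at most $2S$, since $\int_0^\rho\sqrt{u/\rho}\,du/u=2$ for finite positive $\rho$, and its integrand vanishes when $\rho=\infty$. In particular $\pi(\rho=\infty)=0$, and
\[
\int\log\rho\,d\pi\le s\log\frac4S+\KEN_\eta+2S .
\]

Mutual information is at most the relative entropy with respect to any product of sub-probability measures. The density of $\pi/s$ with respect to $a\,dP\otimes b\,dm$ is at most $\rho/s$. Therefore
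\[
s\,I(X;M\mid E)\le\int\log\frac\rho s\,d\pi\le\KEN_\eta+2S+s\log\frac4{Ss}.
\]
The last term increases in $s$ on $(0,S]$, so the right side is at most $\KEN_\eta+2S\log(2e/S)$. Finally, $2S\log(2e/S)\le2\log(2e)<3.4$ for $S\le1$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}

The upper bounds follow from Theorem~\ref{thm:holevo} applied to $k_\tau$. For the lower bounds, call $F$ a \emph{witness} if
\[
F(x)=\langle\phi_\sigma(x),T\phi_\sigma(x)\rangle\qquad\text{for some }0\preceq T\preceq I .
\]
The first two lemmas estimate any witness from the label. The third turns such estimates into an entropy bound.

\begin{lemma}\label{lem:blur}
For every witness $F$, there is a function $h:\R^d\to[0,1]$ such that
\[
\E\bigl|h(x+\tfrac\tau2Z)-F(x)\bigr|\le4d^{1/4}\tau/\sigma\qquad\text{for every }x\in\R^d .
\]
\end{lemma}

\begin{proof}
Rescale to $\sigma=1$. We may assume $4d^{1/4}\tau\le1$. By \eqref{eq:fock}, $F$ extends to the entire function
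\[
F(z)=e^{-z^\top z}\,\mathcal E(z)^\top T\,\mathcal E(z),\qquad z\in\mathbb C^d,
\]
which satisfies $|F(z)|\le e^{2\|\operatorname{Im}z\|^2}$. With $Z'$ an independent standard Gaussian vector, define $h_0(y)=\E F(y+\mathrm i\frac\tau2Z')$. This is finite because $\tau<1$, and real because $Z'$ is symmetric. Put $\xi=\frac\tau2(Z+\mathrm iZ')$. Jensen's inequality gives
\[
\E\bigl(h_0(x+\tfrac\tau2Z)-F(x)\bigr)^2\le\E|F(x+\xi)-F(x)|^2 .
\]
Translations act unitarily on the feature space, so $F(x+\cdot)$ is again a witness. It suffices to bound the right side at $x=0$ for all witnesses.

Write $F(z)=\sum_n\langle A_n,z^{\otimes n}\rangle$ with symmetric tensors $A_n$. Distinct monomials in $\xi$ are orthogonal, and $\E|\xi_1|^{2j}=j!(\tau^2/2)^j$. Hence
\begin{equation}\label{eq:chaos}
\E|F(\xi)-F(0)|^2=\sum_{n\ge1}(\tau^2/2)^n\,n!\,\|A_n\|_{\rm HS}^2 .
\end{equation}
The block $T_{ij}$ of $T$ between degrees $i$ and $j$ is a contraction of rank at most $d^{\min(i,j)}$. Thus $\|T_{ij}\|_{\rm HS}\le d^{(i+j)/4}$. The tensor $A_n$ is the symmetrization of
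\[
\sum_{2l+i+j=n}\frac{(-1)^l\,I_d^{\otimes l}\otimes T_{ij}}{l!\sqrt{i!\,j!}},
\]
and $\|I_d^{\otimes l}\|_{\rm HS}=d^{l/2}$. Symmetrization does not increase the norm, so
\[
\sqrt{n!}\,\|A_n\|_{\rm HS}\le d^{n/4}\sum_{2l+i+j=n}\binom n{l,l,i,j}^{1/2}\le(4d^{1/4})^n .
\]
Consequently \eqref{eq:chaos} is at most $\sum_{n\ge1}(8\tau^2\sqrt d)^n\le16\tau^2\sqrt d$. Let $h$ be $h_0$ clipped to $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:pool}
Suppose $\tau'=\sqrt2\,\tau\le\sigma$. If $X\sim R$ has anchor $X'$, then every witness satisfies $\E(F(X)-F(X'))^2\le2\tau^2/\sigma^2$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\sigma^2/\tau'^2\rfloor\ge\sigma^2/(4\tau^2)$. There is an isometry $J$ with $J\phi_{\tau'}(x)=\phi_\sigma(x)^{\otimes n}\otimes\phi'(x)$, where $\phi'$ is a feature map of the Gaussian or constant kernel $k_{\tau'}/k_\sigma^n$. Let $T^{(j)}$ act as $T$ on the $j$th factor, and put $O=J^*(\frac1n\sum_jT^{(j)})J$. The vectors $(T^{(j)}-F(x))J\phi_{\tau'}(x)$ are pairwise orthogonal, so
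\begin{equation}\label{eq:var}
\|(O-F(x))\phi_{\tau'}(x)\|^2\le\frac{F(x)-F(x)^2}n\le\frac1{4n}.
\end{equation}

The operator $B=\Phi_RU^*=UC_R^{1/2}U^*$ is positive semidefinite and Hilbert--Schmidt, with integral kernel $(U\phi_{\tau'}(x))(x')$. Regard $F$ as a multiplication operator on $L^2(R)$. Then
\[
\E(F(X)-F(X'))^2=\|FB-BF\|_{\rm HS}^2 .
\]
Set $D=(F\Phi_R-\Phi_RO)U^*=FB-B\,UOU^*$. By \eqref{eq:var}, $\|D\|_{\rm HS}^2\le1/(4n)$. In an orthonormal eigenbasis of $B$ with eigenvalues $b_i\ge0$, symmetry of $F$ and $UOU^*$ gives
\[
b_jD_{ij}-b_iD_{ji}=(b_j^2-b_i^2)F_{ij}.
\]
It follows that $(b_j-b_i)^2F_{ij}^2\le D_{ij}^2+D_{ji}^2$. Summing over $i,j$ bounds $\|FB-BF\|_{\rm HS}^2$ by $1/(2n)\le2\tau^2/\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Suppose that a clustering $W$ has the following two properties.
\begin{enumerate}[label=(\roman*)]
\item For every witness $F$, there is a $[0,1]$-valued function $h$ of the label with
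\[
\E_P|F(X)-h(M)|+\eta\,\E_Q|F(X)-h(M)|\le\varepsilon .
\]
\item For all $x,x'$, $\int\sqrt{w(m|x)w(m|x')}\,dm\le\exp(-\|x-x'\|^2/4\tau^2)$.
\end{enumerate}
Then $S^\sigma\le\int(p-\eta q)_+\,dm+\varepsilon$. If $L^\sigma<\infty$, $0<\theta\le1$ and $\kappa=2(\tau/\sigma)^2\log(2d/\theta)$, then
\[
\KEN_\eta^\sigma\le\Nov_\eta(W)+(\theta+\kappa+2\sqrt\varepsilon)L^\sigma .
\]
\end{lemma}

\begin{proof}
All covariance operators in this proof use $k_\sigma$. Take the witness of the projection onto the positive eigenspace of $\Lambda$. Property (i) gives $S^\sigma\le\int h\,(p-\eta q)\,dm+\varepsilon$, which implies the first claim.

For the second, fix an admissible adversary with erasure probability $s$ and value $\mathcal I=sI_e$, where $I_e=I(X;M\mid E)$. We may assume $\mathcal I\le\KEN_\eta^\sigma\le L^\sigma-1$. Split $P=P_e+P_r$ into its erased and revealed parts, and put $\Delta=(C_{P_r}-\eta C_Q)_+$. Then $\Lambda\preceq C_{P_e}+\Delta$ and $\tr\Delta\le1-s$. By (F1) and (F2),
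\begin{equation}\label{eq:split}
\KEN_\eta^\sigma\le\Ent(C_{P_e})+\Ent(\Delta)+2\sqrt{\tr\Delta}.
\end{equation}

\emph{The revealed part.} Apply (i) to the projection onto the positive eigenspace of $C_{P_r}-\eta C_Q$. The joint measure of revealed pairs is dominated by the law of $(X,M)$, and its label density $p_r$ is at most $\eta q$. Thus
\[
\tr\Delta\le\int h\,(p_r-\eta q)\,dm+\varepsilon\le\varepsilon .
\]
The ordered eigenvalues $t_i$ of $\Delta$ are at most the ordered eigenvalues $\alpha_i$ of $C_P$. Gibbs' inequality and Cauchy--Schwarz now give
\begin{equation}\label{eq:revealed}
\Ent(\Delta)\le\sum_it_i\log\frac1{\alpha_i}\le\sqrt\varepsilon\,(L^\sigma-1).
\end{equation}

\emph{The erased part.} If $s=0$, this part vanishes. Otherwise, work conditionally on $E$. Let $\mu=P_e/s$, let $v(m|x)$ be the conditional label density, and let $\bar v(m)$ be its marginal. Draw $\widetilde X$ from the conditional law $\mu_M$, independently of $X$ given $M$. The triple $(X,\widetilde X,M)$ has density $v(m|x)v(m|\tilde x)/\bar v(m)$ with respect to $\mu\otimes\mu\otimes dm$. Define
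\[
\zeta(x,m)=\log\frac{v(m|x)}{w(m|x)}+\log\frac{v(m|x)}{\bar v(m)} .
\]
Both terms are integrable. The second has mean $I_e$. The first has mean at most $\log(1/s)$, by the chain rule for relative entropy, because conditioning on $E$ multiplies the joint density by at most $1/s$. Property (ii) implies
\[
\E\exp\Bigl(\frac{\|X-\widetilde X\|^2}{4\tau^2}-\frac{\zeta(X,M)+\zeta(\widetilde X,M)}2\Bigr)\le1 .
\]
Using $z\le e^z-1$, we deduce that
\[
\E\,\mathrm{Var}(\mu_M)=\tfrac12\E\|X-\widetilde X\|^2\le2\tau^2\bigl(I_e+\log(1/s)\bigr).
\]
Facts (F3) and (F4) therefore yield
\begin{equation}\label{eq:erased}
\Ent(C_{P_e})=s\,\Ent(C_\mu)\le\mathcal I+\theta+\kappa\bigl(\mathcal I+s\log(1/s)\bigr)\le\mathcal I+\theta+\kappa L^\sigma .
\end{equation}
Substitute \eqref{eq:revealed} and \eqref{eq:erased} into \eqref{eq:split}, use $L^\sigma\ge1$, and take the infimum over adversaries.
\end{proof}

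We now finish the proof of the theorem. Both clusterings satisfy (ii). For the blur clustering the integral in (ii) equals $k_\tau(x,x')$. For the pooled clustering it equals $k_{\tau'}(x,x')$ times a factor at most one.

For the blur clustering, Lemma~\ref{lem:blur} gives (i) with $\varepsilon=4(1+\eta)d^{1/4}\tau/\sigma$. For the pooled clustering, take $h(M)=F(X')$. Lemma~\ref{lem:pool}, Cauchy--Schwarz and $P,Q\le NR$ give (i) with $\varepsilon=(1+\eta)\sqrt{2N}\,\tau/\sigma$. In both cases, the hypothesis on $\tau$ implies $\varepsilon\le\delta^2/36$.

Take $\theta=\delta/3$. Since $N\ge1$ and $1+\log d\le2\sqrt d$, both hypotheses also imply
\[
\kappa\le\frac{4\delta^4\log(6d/\delta)}{300^2(1+\log d)}\le\frac\delta3 .
\]
Hence $\theta+\kappa+2\sqrt\varepsilon\le\delta$, and Lemma~\ref{lem:entropy} completes the proof. \qed

\subsubsection{Proof of Corollary \ref{cor:hard}}

We use the standard correlated sampling construction \cite{kt,angel}. Let $\mathcal Z$ be a Poisson process of points $(m,y,t)$, with $y,t>0$ and intensity $dm\,dy\,dt$. Assign $x$ to the point of smallest $t$ among those with $y\le w(m|x)$. For each $x$ this point exists almost surely, and its first coordinate has density $w(\cdot|x)$. Let $\mathcal A$ be the resulting partition, with one extra cell for unassigned points.

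Write $w_x=w(\cdot|x)$. Two points lie in the same cell with probability $\int\min(w_x,w_{x'})/\int\max(w_x,w_{x'})$. They are therefore separated with probability at most
\[
2\,\TV(w_x,w_{x'})\le2\|\sqrt{w_x}-\sqrt{w_{x'}}\|_2\le2\|x-x'\|/\tau .
\]

Draw $X\sim P$ independently of $\mathcal Z$. Let $A$ be its cell and $M$ the first coordinate of its assigned point. Given $\mathcal Z$ and $X$, erase with probability $(1-\eta Q(A)/P(A))_+$. Call this event $E$, and let $s=\Pr(E)$. Averaging over $\mathcal Z$ shows that the revealed label density is at most $\eta q$. Hence $\beta(X,M)=\Pr(E\mid X,M)$ is admissible for $W$.

If $s=0$, then $\Nov_\eta(W)=0$. Otherwise, Proposition~\ref{prop:hard} gives $\E\,\Nov_\eta(\mathcal A)=sH(A\mid\mathcal Z,E)$. Given $E$, the pair $(X,\mathcal Z)$ has density at most $1/s$ with respect to a product measure, so $I(X;\mathcal Z\mid E)\le\log(1/s)$. Since $(\mathcal Z,A)$ determines $M$,
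\[
\Nov_\eta(W)\le s\,I(X;\mathcal Z,A\mid E)\le s\log(1/s)+\E\,\Nov_\eta(\mathcal A).
\]
Use $s\log(1/s)\le1/e$ and Theorem~\ref{thm:main}. \qed

\subsubsection{Proof of Theorem \ref{thm:opt}}

Let $X$ be uniform on a translate of the cube $\{\pm r/\sqrt d\}^d$, and let $X^{(i)}$ be its neighbor in direction $i$. The logarithmic Sobolev inequality on the cube \cite{gross} states that
\[
\E\Bigl[f(X)^2\log\frac{f(X)^2}{\E f(X)^2}\Bigr]\le\frac12\sum_i\E\bigl(f(X)-f(X^{(i)})\bigr)^2 .
\]
Apply it to $f=\sqrt{w(m|\cdot)}$ and integrate over $m$. For a clustering of resolution $\tau$, this gives
\begin{equation}\label{eq:cube}
I(X;M)\le2r^2/\tau^2 .
\end{equation}
We also use a continuity property. For finitely supported measures with fixed weights, $\KEN_\eta^\sigma$ and $L^\sigma$ are continuous functions of the joint kernel matrix. Indeed, the relevant nonzero eigenvalues are those of this matrix multiplied by a fixed diagonal matrix.

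\emph{Part (a).} Let $P$ be uniform on $\{\pm\sigma/\sqrt d\}^d$. Then $C_P$ is a tensor product of $d$ operators, each with nonzero eigenvalues $b$ and $1-b$, where $b=(1-e^{-2/d})/2\sim1/d$. If an eigenvalue $\alpha_i$ is drawn with probability $\alpha_i$, then
\[
-\log\alpha_i=n\log\frac1b+(d-n)\log\frac1{1-b},\qquad n\sim\mathrm{Binomial}(d,b).
\]
Since $\E n\to1$ and $\E n^2\to2$,
\[
\Ent(C_P)=(1+o(1))\log d,\qquad L^\sigma=(\sqrt2+o(1))\log d .
\]
Let $Q$ be a point mass. As it moves to infinity, $\KEN_\eta^\sigma\to\Ent(C_P)$. Thus, for large $d$, it can be placed so that $\KEN_\eta^\sigma\ge0.7L^\sigma$. Erasing every label is admissible, so \eqref{eq:cube} gives $\Nov_\eta(W)\le\frac18\log d\le0.1L^\sigma$ for large $d$.

\emph{Part (b).} By restricting to a subspace and adjusting the constants, assume that $4$ divides $d$. For a matching $H$ with $d/4$ edges and $\xi\in\{\pm1\}^d$, write $H\xi=(\xi_i\xi_j)_{ij\in H}$. We use the following theorem of \cite{gkkrw}.
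\begin{quote}
There is a universal $c_0>0$ with the following property. Let $\xi$ be uniform on a subset of $\{\pm1\}^d$ of size at least $2^{d-c}$, where $1\le c\le c_0\epsilon\sqrt d$. For a uniformly random matching $H$ with $d/4$ edges, the law of $H\xi$ given $H$ has expected total variation distance at most $\epsilon$ from the uniform law.
\end{quote}
For integer $c\le d$, convexity extends this to all laws of $\xi$ with density at most $2^c$ relative to the uniform law. Such laws are mixtures of uniform laws on sets of size $2^{d-c}$.

Fix a center $z$, draw $\xi$ uniformly, and put $X=z+2\sigma\xi/\sqrt d$. Let $f_m$ be the posterior density of $\xi$ given the label $m$, relative to the uniform law. Take $c=\lfloor0.02c_0\sqrt d\rfloor$. By \eqref{eq:cube},
\[
\E(\log f_M(\xi))_+\le I(X;M)+1/e\le8\sqrt d/C^2+1 .
\]
For large $C$ and $d$, Markov's inequality gives $\Pr(f_M(\xi)>2^{c-1})\le0.02$. Redistributing this exceptional mass uniformly leaves each posterior with density at most $2^c$. Hence the law of $H\xi$ given $(H,M)$ is, on average, within $0.04$ of uniform, and so within $0.08$ of its own negative.

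Let $P_{H,v}$ be the law of $X$ given $H\xi=v$, and let $p_{H,v}$ be its label density. Because $H\xi$ is uniform given $H$, the last conclusion is equivalent to $\E_{H,v}\TV(p_{H,v},p_{H,-v})\le0.08$. For every center $z$, we can therefore choose $H$ and $v$ with
\begin{equation}\label{eq:hidden}
\TV(p_{H,v},p_{H,-v})\le0.08 .
\end{equation}

The kernel distinguishes this pair. Translate $z$ to the origin, and let $\Pi$ project onto the span of the vectors $e_i+v_{ij}e_j$, $ij\in H$. In the factorization $\phi_\sigma(x)=\phi_\sigma(\Pi x)\otimes\phi_\sigma(x-\Pi x)$, the projection $I-\phi_\sigma(0)\phi_\sigma(0)^\top\otimes I$ gives the witness
\[
F(x)=1-\exp(-\|\Pi x\|^2/\sigma^2).
\]
It equals $1-e^{-2}$ on the support of $P_{H,v}$ and zero on the support of $P_{H,-v}$. The pair thus has novel mass greater than $0.86$ for every $\eta$. All such pairs are congruent, whatever $z$, $H$ and $v$ are.

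Now take $n$ centers, and choose a pair satisfying \eqref{eq:hidden} at each. Let $P$ be the average of the first members and $Q$ the average of the second members. As the centers move apart, the spectra tend to $n$ copies of the single-pair spectra, scaled by $1/n$. For sufficiently distant centers, therefore,
\[
\KEN_\eta^\sigma\ge0.86\log n,\qquad L^\sigma=\log n+O_d(1).
\]
Within each cube, let the adversary erase label $m$ with probability $(1-p_{H,-v}(m)/p_{H,v}(m))_+$, using the pair chosen for that cube. The revealed label density is at most $q\le\eta q$, and by \eqref{eq:hidden} the erasure probability is at most $0.08$. Since $X$ takes at most $n2^d$ values,
\[
\Nov_\eta(W)\le0.08\log(n2^d).
\]
For sufficiently large $n$, both inequalities in \eqref{eq:gap} follow. \qed

\end{document}
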